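\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Hb}{\mathbb H}
\newcommand{\Df}{\mathsf D}
\newcommand{\Bl}{\mathcal B}
\newcommand{\md}{\mathfrak m}
\newcommand{\tL}{\tilde\Lambda}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\arccosh}{arccosh}

\title{Bayesian Super-Resolution in Three-Dimensional\\ Electrical Impedance Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Electrical Impedance Tomography (EIT) with noise level $\varepsilon$, linearized and direct methods resolve frequencies up to order $L=\log(1/\varepsilon)$. For conductivities of smoothness $\nu$, no method has a worst-case error of smaller order than $L^{-\nu}$. We prove that in three dimensions this is not the resolution limit at a typical conductivity. Let the log-conductivity be drawn from a Mat\'ern prior with $\nu>7/2$. Then, almost surely, every conductivity in a fixed smoothness ball that fits the data is within $O\big((L(\log L)^{1/8})^{-\nu}\big)$ of the truth, in $L^2$ on the region of interest. The exact posterior, a two-stage pushforward posterior and a uniformly valid confidence region all attain this rate. The Gaussian posterior of the linearized problem, with the same prior, cannot improve on $L^{-\nu}$. The gain comes from the nonlinearity: the frequencies of the medium that are already determined act as a structured illumination for the next ones.
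\end{abstract}

\section{Introduction}\label{sec:intro}

EIT aims to recover the conductivity $\sigma$ of a body from the Dirichlet-to-Neumann (DtN) operator $\Lambda_\sigma$, which records all voltage and current measurements on its surface. In three dimensions $\Lambda_\sigma$ determines a sufficiently smooth $\sigma$ \cite{SU}, but with only logarithmic stability \cite{Al,Ma,KRS}. The usual explanation is that an oscillation of frequency $\lambda$ reaches the boundary damped by a factor $e^{-c\lambda}$. At noise level $\varepsilon$, frequencies beyond a multiple of $L=\log(1/\varepsilon)$ should therefore be lost. Stability estimates that improve with the smoothness use a cut-off of this size \cite{HH,IN}. Regularized D-bar and related direct methods truncate there or earlier \cite{KLMS,KR}.

In the Bayesian approach \cite{St} one places a prior on the conductivity, commonly by taking $\log\sigma$ to be a Mat\'ern field. Abraham and Nickl \cite{AN} proved posterior contraction at some power of $1/L$ for rescaled priors of this type. Sampling such a posterior is expensive. Abhishek, Arya and Gupta \cite{AAG}, building on \cite{KSV}, proposed a two-stage substitute. They make a conjugate Gaussian update for the DtN operator and push the result forward through a deterministic reconstruction map, such as the D-bar method or regularized least squares. Their contraction rate and the diameter of their credible regions are expressed through an assumed modulus of continuity of this map.

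Their contraction theorem needs that modulus only at the true conductivity. This suggests a question on which any comparison of the exact posterior with its substitutes depends. How accurately do the data determine a conductivity that is actually drawn from the prior?

Recent work gives two reasons to expect the usual cut-off. Sarieddine and Jimenez \cite{SJ} showed that the problem linearized at $\sigma=1$ has only about $L^3$ singular values above $\varepsilon$. Finotti and Santacesaria \cite{FS} asked whether the instability of EIT is typical. They built special mixtures of finite-dimensional priors under which it is not. For Gaussian priors conditioned on a Sobolev ball they ruled out Lipschitz stability, and in a diagonal linear model they showed that a Gaussian prior leaves the order of the logarithmic modulus unchanged.

We show that the nonlinear three-dimensional problem behaves differently. At almost every Mat\'ern conductivity, the resolution exceeds the usual cut-off by an unbounded factor. That a heterogeneous medium or a patterned illumination can improve resolution is a familiar idea in wave imaging \cite{BPZ,Gu,Si}. Here the pattern is the unknown conductivity itself.

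\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Stability beyond the logarithmic cut-off.} At almost every draw from a Mat\'ern prior of smoothness $\nu>7/2$, the inverse map has modulus of continuity at most a multiple of
\begin{equation}\label{eq:mod}
\md(\delta)=\Big(\log\tfrac1\delta\,\big(\log\log\tfrac1\delta\big)^{1/8}\Big)^{-\nu}.
\end{equation}
The competing conductivity is an arbitrary element of an infinite-dimensional smoothness ball (Theorem~\ref{thm:main}). We know of no earlier estimate for such a ball that improves on $\log(1/\delta)^{-\nu}$.

\item \textbf{Posterior contraction and uncertainty quantification.} The exact posterior contracts at the rate $\md(\varepsilon)$. So does the two-stage posterior when the reconstruction map is constrained least squares. There is also a confidence region that is valid uniformly over the ball and has diameter $O(\md(\varepsilon))$ at almost every truth (Theorem~\ref{thm:bayes}).

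\item \textbf{Separation from the worst case and from linearization.} The minimax error over the same ball is at least of order $L^{-\nu}$. So is the spread of the posterior in the linearized model with the same prior (Proposition~\ref{prop:lower}).
\end{enumerate}

Section~\ref{sec:model} describes the model and the prior. Section~\ref{sec:stab} proves the stability theorem, and Section~\ref{sec:bayes} derives the statistical results. Section~\ref{sec:concl} states what remains open.

\section{The imaging inverse problem}\label{sec:model}

\subsection{Forward map and observation model}

Let $D\subset\R^3$ be a bounded domain with smooth boundary, and let $D_1\Subset D_0\Subset D$ be nonempty subdomains. Conductivities equal $1$ outside $\overline{D_0}$, and $D_1$ is the region of interest. The operator $\Lambda_\sigma$ maps the boundary value of a solution of $\nabla\cdot(\sigma\nabla u)=0$ to its normal derivative. We write $\|\cdot\|_*$ for the operator norm from $H^{1/2}(\partial D)$ to $H^{-1/2}(\partial D)$.

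Let $\Hb$ be the space of Hilbert--Schmidt operators from $H^r(\partial D)$ to $L^2(\partial D)$, modulo constants, for a fixed $r\in\{0,1\}$. As in \cite{AN,AAG}, the observation is
\begin{equation}\label{eq:obs}
Y=\tL_\sigma+\varepsilon W,\qquad \tL_\sigma=\Lambda_\sigma-\Lambda_1,
\end{equation}
where $W$ is Gaussian white noise on $\Hb$. Its law is denoted by $P_\sigma$.

We use two facts from \cite[Lemmas 4 and 5]{AN}. There are orthogonal projections $\pi_J$ of rank $J^2$ on $\Hb$ such that, for every $N$,
\begin{equation}\label{eq:rank}
\|\tL_\sigma-\pi_J\tL_\sigma\|_\Hb\le C_N\,e^{2\|\log\sigma\|_\infty}J^{-N}.
\end{equation}
If $|\log\sigma|,|\log\sigma'|\le R$ and $X=\Lambda_\sigma-\Lambda_{\sigma'}$, then
\begin{equation}\label{eq:norms}
\|X\|_*\le C_R\|X\|_\Hb^{1/2},\qquad \|X\|_\Hb\le C_R\|X\|_*^{1/2},
\end{equation}
each inequality holding when the norm on its right is at most $1$.

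\subsection{Prior and admissible class}

We write $\hat f(k)=\int f(x)e^{-ik\cdot x}dx$, and $a(\Df)$ is the Fourier multiplier with symbol $a$. Radial symbols are identified with functions of $|k|$. Fix an even function $\phi:\R\to[0,1]$ that equals $1$ on $[-1,1]$, is supported in $[-2,2]$, and satisfies the Gevrey bounds $|\phi^{(n)}|\le C^{n+1}n!^2$. Put $P_\lambda=\phi(|\Df|/\lambda)$ and $Q_\lambda=I-P_\lambda$.

Let $\nu>7/2$, and let $Z$ be a Mat\'ern field on $\R^3$. This is a centered stationary Gaussian field with spectral density proportional to $(\ell^{-2}+|k|^2)^{-\nu-3/2}$, where $\ell>0$. Fix $\chi\in C_c^\infty(D_0)$ equal to $1$ near $\overline{D_1}$. The prior $\Pi$ is the law of $\sigma=e^{\chi Z}$. It does not depend on $\varepsilon$.

The admissible class $\Sigma_R$ consists of all $\sigma=e^f$ with $f$ real, $\supp f\subset\overline{D_0}$ and
\[
\|f\|_\infty+\sup_{\lambda\ge2}\lambda^{\nu}\Big(\|Q_\lambda f\|_2+\frac{\|Q_\lambda f\|_\infty}{\log\lambda}\Big)\le R .
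\]
This set is compact in the uniform norm. The dyadic block of $\chi Z$ at frequency $\lambda$ has $L^2$ norm $O(\lambda^{-\nu})$ and uniform norm $O(\lambda^{-\nu}\sqrt{\log\lambda})$ almost surely, by Gaussian concentration and the Borel--Cantelli lemma. Hence $\Pi(\Sigma_R)\to1$ as $R\to\infty$.

Set $s=\nu-2$ and fix a non-integer $t$ with $\max(3/2,s-1/4)<t<s$. The Schr\"odinger potential of $\sigma=e^f$ is
\[
q=\sigma^{-1/2}\Delta\sigma^{1/2}=\tfrac12\Delta f+\tfrac14|\nabla f|^2 .
\]
On $\Sigma_R$ the functions $\nabla f$ and $|\nabla f|^2$ are bounded in $C^{t+1}$. With Bernstein's inequality this gives, for $\lambda\geq2$,
\begin{equation}\label{eq:q}
\|q\|_{H^t}\le C,\qquad \|Q_\lambda q\|_2\le C\lambda^{-s},\qquad \|Q_\lambda q\|_\infty\le C\lambda^{-s}\log\lambda\le C\lambda^{-t}.
\end{equation}

\section{Nonlinear Stability at Typical Conductivities}\label{sec:stab}

Our main result concerns the modulus \eqref{eq:mod}. Only one of the two conductivities has to be typical.

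\begin{theorem}[Almost sure super-resolution]\label{thm:main}
For every $R>0$ there is a constant $C_R$ with the following property. For $\Pi$-almost every $\sigma_0\in\Sigma_R$ there is $\delta_0>0$ such that, for all $\sigma\in\Sigma_R$ and $0<\delta\le\delta_0$,
\[
\|\Lambda_\sigma-\Lambda_{\sigma_0}\|_*\le\delta\quad\Longrightarrow\quad\|\sigma-\sigma_0\|_{L^2(D_1)}\le C_R\,\md(\delta).
\]
\end{theorem}

In three dimensions, a frequency $\xi$ can be probed by a whole circle of pairs of complex geometrical optics solutions. The part of the response that is linear in the potential is constant on this circle. This overdetermination also underlies the $\bar\partial$-methods of \cite{BC,HN}. The nonzero angular modes on the circle therefore start with a quadratic term, in which a high frequency $k$ is paired with $l=\xi-k$.

Section~\ref{ss:identity} extracts about $\log L$ of these modes. Section~\ref{ss:weights} weights them so that pairs with $|l|<|k|$ dominate. Section~\ref{ss:random} shows that the resulting random operator is bounded below. Section~\ref{ss:prop} then recovers the frequencies one thin shell at a time.

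\subsection{A quadratic identity for the high frequencies}\label{ss:identity}

Let $\Xi=\{\xi:1\le|\xi|\le2,\ |\xi_3|\le\frac34|\xi|\}$. On the cone over $\Xi$, let $e_1$ be the unit vector along $\xi\times(0,0,1)$, and let $e_2=\xi\times e_1/|\xi|$. With $\xi=k+l$, define
\begin{equation}\label{eq:w}
z(k,l)=\frac{|\xi|\;l\cdot(e_1+ie_2)}{|k||l|-k\cdot l},\qquad w_m(k,l)=\frac{z(k,l)^m}{|k||l|}.
\end{equation}

\begin{proposition}\label{prop:id}
There are $B=B(\nu)\ge100$ and constants $c_1,C,L_0>0$, depending on $R$, such that the following holds. Let $\sigma_0,\sigma\in\Sigma_R$ have potentials $q_0,q$, and suppose $\|\Lambda_\sigma-\Lambda_{\sigma_0}\|_*\le e^{-L}$ with $L\ge L_0$. For $c_1L/2\le\rho\le c_1L$ put
\[
p=q_0-q,\qquad V(y)=\rho^s(Q_\rho q_0)(y/\rho),\qquad G(y)=\rho^s(Q_{B\rho}p)(y/\rho),\qquad U=2V-G.
\]
Then $\|P_{B\rho}p\|_2\le C\rho^{-2-2t}$, and for every even $m\ge2$,
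\begin{equation}\label{eq:id}
\Big\|\int w_m(k,\xi-k)\,\hat G(k)\,\hat U(\xi-k)\,dk\Big\|_{L^2(\Xi)}\le C\rho .
\end{equation}
\end{proposition}

The functions $V$ and $G$ are spread over a volume of order $\rho^3$, so \eqref{eq:id} improves on the natural size $\rho^{3/2}$ by a power of $\rho$.

\begin{proof}
\emph{Step 1: a norm for families of functions.} We use Grothendieck's factorization norm. For a function $u(\xi,x)$, let $\tn u$ be the infimum of $\sup_\xi\|a(\xi)\|\sup_x\|g(x)\|$ over all representations $u(\xi,x)=\langle a(\xi),g(x)\rangle$ in a Hilbert space, with $g$ continuous.

Direct sums and tensor products show that this norm is countably subadditive and submultiplicative. For a function of one variable alone it is the uniform norm. Convolution in $x$ with an integrable kernel increases it by at most the $L^1$ norm of the kernel. Moreover,
\begin{equation}\label{eq:schur}
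\tn u\le C\sup_\xi\|u(\xi,\cdot)\|_{H^t},\qquad
\Big\|\int h(x)e^{-i\xi\cdot x}u(\xi,x)\,dx\Big\|_{L^2_\xi}\le C\|h\|_2\,\tn u .
\end{equation}
For the first bound, take $g(x)$ to be the reproducing kernel of $H^t$. The second is Plancherel's theorem for the vector-valued function $hg$. In Steps 2 and 3, the symbol $O(\cdot)$ refers to $\tn\cdot$.

\emph{Step 2: high frequencies of the special solutions.} Let $\rho$ be large. For $\xi$ in a subset of $\{|\xi|\le2\rho\}$, choose $\eta=\eta(\xi)\in\mathbb C^3$ measurably with
\[
\eta\cdot\xi=0,\qquad \eta\cdot\eta=|\xi|^2,\qquad \rho\le|\eta|\le4\rho .
\]
This is possible on the whole ball: take $\eta=2\rho e+i(4\rho^2-|\xi|^2)^{1/2}e'$ with $e,e'$ orthonormal and orthogonal to $\xi$. The vectors $\zeta=(-i\xi+\eta)/2$ and $\zeta'=(-i\xi-\eta)/2$ are null, and their lengths lie in $[\rho/2,3\rho]$.

By the theorem of Sylvester and Uhlmann \cite{SU}, which applies since $q_0\in H^t$ and $t>3/2$, there is a solution $e^{\zeta\cdot x}\mu$ of $\Delta u=q_0u$ on $\R^3$ with $\|\psi(\mu-1)\|_{H^t}\le C_\psi/\rho$ for every $\psi\in C_c^\infty$.

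Fix an integer $N\ge t+3$, and put $A=20\cdot4^N$ and $B=5A$. Take cut-offs $\psi_0,\dots,\psi_N$ with $\psi_0=1$ near $\overline D$ and $\psi_{n+1}=1$ near $\supp\psi_n$. Then $v_n=\psi_n\mu=\psi_n+O(\rho^{-1})$, and
\begin{equation}\label{eq:vn}
(\Delta+2\zeta\cdot\nabla)v_n=q_0v_{n+1}+2\nabla\cdot(v_{n+1}\nabla\psi_n)+(2\zeta\cdot\nabla\psi_n-\Delta\psi_n)v_{n+1}.
\end{equation}

For $20\rho\le\lambda\le A\rho$, let $\Gamma_\zeta^\lambda$ be the multiplier with symbol
\[
\frac{1-\phi(|l|/\lambda)}{-|l|^2+2i\zeta\cdot l}=-(1-\phi(|l|/\lambda))\sum_{j\ge0}\frac{(2i\zeta\cdot l)^j}{|l|^{2j+2}} .
\]
The $j$th term is a sum of $3^j$ products. In each, a function of $\xi$ bounded by $(6\rho)^j$ multiplies a symbol whose kernel has $L^1$ norm at most $C(1+j)^4\lambda^{-j-2}$. Thus $\Gamma_\zeta^\lambda$ has norm at most $C\rho^{-2}$ for $\tn\cdot$. In the same way $\Gamma_\zeta^\lambda\nabla$ has norm at most $C\rho^{-1}$.

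A product $P_{\lambda/4}a\cdot P_{\lambda/4}v$ has spectrum in $\{|l|\le\lambda\}$, so
\[
\Gamma_\zeta^\lambda(av)=\Gamma_\zeta^\lambda\big(v\,Q_{\lambda/4}a+P_{\lambda/4}a\cdot Q_{\lambda/4}v\big).
\]
Apply $\Gamma_\zeta^\lambda$ to \eqref{eq:vn} and use this on each term. For a fixed test function $a$, the function $Q_{\lambda/4}a$ decays faster than any power of $\rho$. So does $(1-\psi_{n+1})Q_{\lambda/4}q_0$. With \eqref{eq:q} we obtain
\[
Q_\lambda v_n=\Gamma_\zeta^\lambda q_0+O\big(\rho^{-3-t}+\rho^{-1}\tn{Q_{\lambda/4}v_{n+1}}\big),\qquad \Gamma_\zeta^\lambda q_0=O(\rho^{-2-t}).
\]
Use this with $\lambda=4^{-n}A\rho$ for $n=N-1,\dots,1$ to get $Q_{A\rho/4}v_1=O(\rho^{-2-t})$. The case $n=0$ then gives, with $\Gamma_\zeta=\Gamma_\zeta^{A\rho}$,
\begin{equation}\label{eq:high}
Q_{A\rho}v_0=\Gamma_\zeta q_0+O(\rho^{-3-t}).
\end{equation}

\emph{Step 3: low frequencies of $p$.} Construct $v_0'$ in the same way from $q$ and $\zeta'$. Write $P=P_{A\rho}$ and $Q=Q_{A\rho}$. From $v_0v_0'=Pv_0\,Pv_0'+v_0'\,Qv_0+Pv_0\,Qv_0'$ and \eqref{eq:high},
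\[
v_0v_0'=\psi_0^2+\psi_0(\Gamma_\zeta q_0+\Gamma_{\zeta'}q)+\beta+O(\rho^{-3-t}),\qquad \beta=Pv_0\,Pv_0'-(P\psi_0)^2 .
\]
Here $\beta=O(\rho^{-1})$ has spectrum in $\{|l|\le4A\rho\}$. In $\int pe^{-i\xi\cdot x}\beta\,dx$ we may therefore replace $p$ by $P_{B\rho}p$.

Alessandrini's identity \cite{Al} gives $|\int pe^{-i\xi\cdot x}v_0v_0'\,dx|\le e^{C\rho-L}$. Put $\mathcal E(\lambda)=\|\hat p\|_{L^2(|k|\le\lambda)}$. For $\rho\le c_0L$ with $c_0$ small, \eqref{eq:schur} yields
\begin{equation}\label{eq:master}
\Big\|\hat p(\xi)+\int pe^{-i\xi\cdot x}(\Gamma_\zeta q_0+\Gamma_{\zeta'}q)\,dx\Big\|_{L^2_\xi}
\le C\big(\rho^{-1}\mathcal E(2B\rho)+\rho^{-3-t}\|p\|_2+e^{-L/2}\big).
\end{equation}
Letting $\xi$ range over the whole ball gives
\begin{equation}\label{eq:boot}
\mathcal E(2\rho)\le C\big(\rho^{-1}\mathcal E(2B\rho)+\rho^{-2-t}\|p\|_2+e^{-L/2}\big).
\end{equation}

Take $\rho=c_0L$, bound the frequencies above $2\rho$ by \eqref{eq:q}, and absorb the terms containing $p$, as in \cite{HH}. This shows $\|p\|_2\le CL^{-t}$. Next apply \eqref{eq:boot} with $\rho=c_0LB^{-n}$ for $n=1,\dots,N$. Each application gains a factor $L^{-1}$ until the level $L^{-2-2t}$ is reached.

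Put $c_1=c_0B^{-N-1}$. For $\rho$ as in the statement we conclude that $\mathcal E(2B\rho)\le C\rho^{-2-2t}$. This is the first claim. It also shows that the right side of \eqref{eq:master} is at most $C\rho^{-3-2t}$.

\emph{Step 4: angular modes.} For $\xi\in\rho\Xi$ take $\eta=|\xi|(e_1\cos\theta+e_2\sin\theta)$, so that $\zeta'(\theta)=\zeta(\theta+\pi)$. Average \eqref{eq:master} against $e^{im\theta}$. The term $\hat p(\xi)$ drops out. Since $m$ is even,
\begin{equation}\label{eq:avg}
\Big\|\int pe^{-i\xi\cdot x}\,\Gamma^{(m)}(2q_0-p)\,dx\Big\|_{L^2(\rho\Xi)}\le C\rho^{-3-2t},\qquad \Gamma^{(m)}=\frac1{2\pi}\int_0^{2\pi}e^{im\theta}\Gamma_{\zeta(\theta)}\,d\theta .
\end{equation}

With $k=\xi-l$ we have $-|l|^2+2i\zeta\cdot l=k\cdot l+i\eta\cdot l$. For $a>0$,
\[
\frac1{2\pi}\int_0^{2\pi}\frac{e^{im\theta}\,d\theta}{a-ib\cos\theta}=\frac1{\sqrt{a^2+b^2}}\Big(\frac{ib}{a+\sqrt{a^2+b^2}}\Big)^m .
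\]
Take $a=-k\cdot l$ and $b=|\xi\times l|=|k\times l|$, so that $a^2+b^2=|k|^2|l|^2$, and shift $\theta$ by the azimuth of $l$. This shows that $\Gamma^{(m)}$ has symbol $-i^m(1-\phi(|l|/A\rho))\,w_m(k,l)$.

We have $\|P_{B\rho}p\|_2\le C\rho^{-2-2t}$, and hence $\|P_{B\rho}p\|_\infty\le C\rho^{-1/2-2t}$. By \eqref{eq:schur} we may replace both occurrences of $p$ in \eqref{eq:avg} by $Q_{B\rho}p$, at a cost of $C(\rho^{-4-2t}+\rho^{-5/2-3t})$. After that $|k|\ge B\rho$ and $|l|\ge2A\rho$. So the cut-off in the symbol equals $1$, and $q_0$ may be replaced by $Q_\rho q_0$.

Finally, $w_m$ is homogeneous of degree $-2$. Rescaling bounds the left side of \eqref{eq:id} by $C\rho^{2s+7/2}\rho^{-3-2t}\le C\rho$.
\end{proof}

\subsection{Weights in frequency}\label{ss:weights}

From now on
\[
M=\tfrac14\log\rho,\qquad K=M^{1/8},\qquad \omega(r)=e^{M/r},
\]
and $M$ is large. Exponents written as $M^C$ depend only on $\nu$. We use the even integers $m$ for which $a_m=M/m$ lies in $[B/2,2K]$.

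Let $\xi=k+l\in\Xi$ and $r=|k|\ge10$, and let $\vartheta$ be the angle between $\xi$ and $l$. Since $|k\times l|=|\xi||l|\sin\vartheta$, formula \eqref{eq:w} gives
\[
|z|=\frac{|\xi|\sin\vartheta}{r+\sqrt{r^2-|\xi|^2\sin^2\vartheta}} .
\]
Its value at $\vartheta=\pi/2$ is $z_*=e^{-\arccosh(r/|\xi|)}$, and
\begin{equation}\label{eq:z}
z_*\sin^2\vartheta\le|z|\le z_*\sin\vartheta .
\end{equation}

Put $\Phi_m(r)=\log(\omega/z_*^m)=M/r+m\arccosh(r/|\xi|)$. Then
\[
\Phi_m'(r)=\frac m{r^2}\Big(\frac{r^2}{\sqrt{r^2-|\xi|^2}}-a_m\Big).
\]
The fraction in the bracket lies in $[r,r+1]$, and its derivative lies in $[1/2,1]$. So $\Phi_m$ decreases and then increases on $[10,\infty)$. Its minimum is at the point $r_m(\xi)\in[a_m-1,a_m]$ given by $2r_m^2=a_m^2+a_m(a_m^2-4|\xi|^2)^{1/2}$. Also
\begin{equation}\label{eq:Phi}
\Phi_m(r)-\Phi_m(r_m)\asymp\frac{m(r-r_m)^2}{a_m^2}\quad\text{for }|r-r_m|\le1,\qquad r_m-r_{m+2}\asymp\frac{a_m^2}M .
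\end{equation}

Fix a Gevrey cut-off $\gamma$ with values in $[0,1]$, supported in $\Xi$ and equal to $1$ on $\Xi'=\{\frac54\le|\xi|\le\frac74,\ |\xi_3|\le\frac12|\xi|\}$. Define
\[
\alpha_m(\xi)=a_m^{\nu+3/2}e^{\Phi_m(r_m)},\qquad b_m(k,l)=\gamma(\xi)\alpha_m(\xi)w_m(k,l).
\]
Since $a_m\ge50$, we have $\alpha_m\le e^{M/4}$. By construction,
\begin{equation}\label{eq:b}
\frac{|b_m(k,l)|}{\omega(|k|)}=\gamma(\xi)\,\frac{a_m^{\nu+3/2}}{|k||l|}\;e^{\Phi_m(r_m)-\Phi_m(|k|)}\Big(\frac{|z|}{z_*}\Big)^m .
\end{equation}
This is concentrated near $|k|=r_m$ and $\xi\perp l$. We isolate the dominant part by setting
\[
\tau_m=M^{1/100}\frac{a_m}{\sqrt m},\qquad \kappa_m=\phi\Big(\frac{|k|-r_m}{\tau_m}\Big)\phi\Big(\frac{\xi\cdot l}{\tau_m}\Big),\qquad d_m=\frac{\kappa_mb_m}{\omega(|k|)} .
\]
The numbers $\tau_m$ tend to $0$ uniformly. Since $|k|^2-|l|^2=|\xi|^2-2\xi\cdot l$,
\begin{equation}\label{eq:gap}
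|l|\le|k|-\frac1{4|k|}\qquad\text{on }\supp d_m .
\end{equation}

We also need radial cut-offs in $k$. Let $\phi_*$ take values in $[0,1]$, equal $1$ on $[B,K+1]$ and vanish outside $[B-1,K+2]$, with Gevrey bounds independent of $K$. Put
\[
K_j=B+\frac j{40K},\qquad \phi_j(r)=\phi\big(1+40K(r-K_j)_+\big).
\]
Thus $\phi_j=1$ for $r\le K_j$, and $\phi_j=0$ for $r\ge K_{j+1}$.

Say that a symbol $a$ on $\R^3$ or $\R^6$ has \emph{size} $\mathfrak a$ if its inverse Fourier transform satisfies
\[
|\check a(u)|\le\mathfrak a\,M^C\exp\big(-|u|^{1/2}/M^C\big).
\]

\begin{lemma}\label{lem:size}
Let $B\le K_j\le K$, and evaluate $\phi_*,\phi_j,\omega$ at $|k|$. Uniformly in $m$ and $j$:
\begin{enumerate}
\item[(a)] $d_m$, $\phi_*$, $\phi_*\phi_j$ and $\phi_*/|k|^2$ have size $1$;
\item[(b)] $(1-\kappa_m)\phi_*b_m/\omega$ has size $\exp(-cM^{1/50})$;
\item[(c)] $(1-\phi_j)b_m$ has size $\omega(K_j)$;
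\item[(d)] $\phi_*\phi_j/\omega$ has size $1/\omega(K_{j+1})$, and $\phi_*\phi_j\omega$ has size $e^{M/50}$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to show $\|\partial^\alpha a\|_{L^1}\le\mathfrak aM^{C(1+|\alpha|)}\alpha!^2$ for every multi-index $\alpha$. The decay of $\check a$ then follows by integrating by parts and optimizing in $|\alpha|$.

Consider first $\alpha=0$. Parts (a) and (d) follow from \eqref{eq:b} and the monotonicity of $\omega$. In (b), suppose $\kappa_m\ne1$. If $||k|-r_m|\ge\tau_m$, then $\Phi_m(|k|)-\Phi_m(r_m)\ge cM^{1/50}$ by \eqref{eq:Phi}. Otherwise $|l|\le2a_m$ and $|\xi\cdot l|\ge\tau_m$. Then $m\cos^2\vartheta\ge cM^{1/50}$, and \eqref{eq:z} applies.

In (c), $\omega(|k|)\le\omega(K_j)$ on the support. For $r\ge4K$ we have $\Phi_m'(r)\ge m/(2r)$. So the exponential in \eqref{eq:b} is at most $(4K/|k|)^{m/2}$ there, which gives integrability.

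For general $\alpha$, write the symbol as a product of cut-offs and an analytic factor. The derivatives of the cut-offs are bounded by $M^{C|\alpha|}\alpha!^2$. The analytic factor extends holomorphically to the polydisc of radius $M^{-2}$ about each point of the support. On this polydisc $\omega$, $\alpha_m$, $|k|$ and $|l|$ change by bounded factors, and $z$ changes by $O(z_*M^{-2})$. The pointwise bounds just used therefore hold there too, and Cauchy's estimates finish the proof.
\end{proof}

For a symbol $a(k,l)$ define the bilinear operator
\[
\Bl[a](h,v)(y)=\iint\check a(u_1,u_2)\,h(y-u_1)\,v(y-u_2)\,du_1du_2 .
\]
For $h,v\in L^2$, its Fourier transform is $(2\pi)^{-3}\int a(k,\xi-k)\hat h(k)\hat v(\xi-k)\,dk$. The latter formula also defines $E_m=\Bl[b_m](G,U)$. Since $\rho=e^{4M}$, estimates \eqref{eq:q} and \eqref{eq:id} give
\begin{equation}\label{eq:E}
\|V\|_\infty+\|G\|_\infty\le M^2,\qquad \sum_m\|E_m\|_2^2\le\rho^3e^{-3M}.
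\end{equation}

\subsection{A lower bound for the random illumination}\label{ss:random}

Let $T[v]h=(\Bl[d_m](h,v))_m$, with the norm of $\bigoplus_mL^2(\R^3)$. The stationary Gaussian field
\[
V^\circ(y)=\tfrac12\rho^s(Q_\rho\Delta Z)(y/\rho)
\]
will approximate $V$. Its spectral density satisfies $S(l)\asymp|l|^{1-2\nu}$ for $|l|\ge2$, uniformly in $\rho$.

\begin{lemma}\label{lem:random}
There is $c_2>0$ with the following property. Given $N_1,N_2$, let $M$ be large and let $\Omega$ be a ball of radius $M^{N_1}$. With probability at least $1-M^{-N_2}$,
\begin{equation}\label{eq:rip}
\|T[V^\circ]h\|_2^2\ge c_2^2\|\phi_*(\Df)h\|_2^2-M^{-1/400}\|h\|_2^2\qquad\text{for all }h\in L^2(\Omega).
\end{equation}
\end{lemma}

\begin{proof}
Let $T$ be the restriction of $T[V^\circ]$ to $L^2(\Omega)$, and write $r=|k|$.

\emph{Step 1: the mean.} By stationarity,
\[
\E\|Th\|_2^2=c\int\mathfrak n(k)|\hat h(k)|^2dk,\qquad \mathfrak n(k)=\sum_m\int|d_m(k,l)|^2S(l)\,dl .
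\]
On $\supp d_m$ we have $|l|\asymp r\asymp a_m$. So \eqref{eq:b} gives $|d_m|^2S\le C$. By \eqref{eq:z} and \eqref{eq:Phi}, we also have $|d_m|^2S\ge c$ whenever $\xi\in\Xi'$ and both $|r-r_m|$ and $|\xi\cdot l|$ are at most $r^{3/2}M^{-1/2}$.

Let $B-1\le r\le K+2$. For each $\xi$, at least $c\sqrt{M/r}$ values of $m$ meet the condition on $r_m$, by \eqref{eq:Phi}. Since $\xi\cdot l=|\xi|^2-\xi\cdot k$, the other condition cuts from each sphere $|\xi|=\mathrm{const}$ a band of width $\asymp\sqrt{r/M}$. This band lies within $1/20$ of a great circle, so a fixed fraction of it has $|\xi_3|\le|\xi|/2$. Hence $\mathfrak n\ge c$ on $\supp\phi_*$.

It remains to show that $\|T^*T-\E T^*T\|\le M^{-1/400}$ with the stated probability.

\emph{Step 2: reduction to four operator norms.} Expand the white noise generating $V^\circ$ in a real orthonormal basis $(\varphi_i)$. Then $T=\sum g_iT_i$, where the $g_i$ are independent standard normal variables and $T_i$ is the restriction of $T[S^{1/2}(\Df)\varphi_i]$. Moreover,
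\[
\sum_i\|T_i\|_{\rm HS}^2=c|\Omega|\int\mathfrak n\le M^{3N_1+C}.
\]

Let $T'=\sum g_j'T_j$ be an independent copy, and put $T_\pm=(T\pm T')/\sqrt2$. Then $T^*T-T'^*T'=T_+^*T_-+T_-^*T_+$, and $(T_+,T_-)$ has the law of $(T,T')$. Jensen's inequality gives, for $n\ge2$,
\[
\E\|T^*T-\E T^*T\|^n\le2^n\,\E\Big\|\sum_{i,j}g_ig_j'A_{ij}\Big\|^n,\qquad A_{ij}=T_i^*T_j .
\]
The iterated noncommutative Khintchine inequality \cite{HP}, \cite[Section 9.8]{Pi} states that, in the Schatten norm $\mathcal S_n$,
\[
\Big(\E\Big\|\sum_{i,j}g_ig_j'A_{ij}\Big\|_{\mathcal S_n}^n\Big)^{1/n}\le C_n\max_{\mathbf A}\|\mathbf A\|_{\mathcal S_n}.
\]
The maximum is over four block operators: all the $A_{ij}$ in one row, all in one column, $[A_{ij}]_{i,j}$, and $[A_{ji}]_{i,j}$. Each has Hilbert--Schmidt norm at most $M^{3N_1+C}$.

We claim that each has operator norm at most $CM^{-1/160}$. Granting this, $\|\mathbf A\|_{\mathcal S_n}\le\|\mathbf A\|^{1-2/n}\|\mathbf A\|_{\rm HS}^{2/n}\le M^{-1/200}$ for every sufficiently large fixed $n$. Markov's inequality then bounds the failure probability by $C_n'M^{-n/400}$, which proves the lemma.

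\emph{Step 3: proof of the claim.} Consider the form $\langle T[S^{1/2}(\Df)\varphi]h,\,T[S^{1/2}(\Df)\varphi']h'\rangle$. The four operator norms are its norms on pairs of Hilbert tensor products, for the four ways of splitting $h,\varphi,h',\varphi'$ into two groups that separate $h$ from $h'$. Dropping the restriction to $\Omega$ can only increase them.

In Fourier variables the form is a constant multiple of $\iiint\Theta\,F_1F_2\,d\xi\,dk\,dk'$, where
\[
\Theta(\xi,k,k')=\sum_md_m(k,l)\overline{d_m(k',l')}\sqrt{S(l)S(l')},\qquad l=\xi-k,\quad l'=\xi-k'.
\]
The $L^2$ functions $F_1$ and $F_2$ depend on the following groups of variables:
\[
(k\mid l,k',l'),\qquad(k'\mid l',k,l),\qquad(k,l\mid k',l'),\qquad(k,l'\mid k',l).
\]
By Cauchy--Schwarz and the symmetry of $|\Theta|$, the first two norms are at most $CI_1^{1/2}$, the third is at most $CI_2$, and the fourth is at most $CI_3$. Here
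\[
I_1=\sup_k\iint|\Theta|^2d\xi\,dk',\qquad I_2=\sup_{\xi,k}\int|\Theta|\,dk',\qquad I_3=\sup_{k,l'}\int|\Theta(\xi,k,\xi-l')|\,d\xi .
\]

Fix $k$ and put $\tau=M^{1/100}r^{3/2}M^{-1/2}$. On $\supp\Theta$ we have $r\le3K$ and
\[
\big||k'|-r\big|+|\xi\cdot l|+|\xi\cdot l'|\le C\tau .
\]
By \eqref{eq:Phi}, at most $C\tau M/r^2$ values of $m$ contribute, so $|\Theta|\le C\tau M/r^2$. A slab of width $w$ meets a sphere of radius $a$ in area at most $2\pi aw$. This gives three volume bounds.
\begin{itemize}
\item Given $k$, the admissible $\xi$ have measure at most $C\tau/r$.
\item Given $\xi$ and $k$, the admissible $k'$ have measure at most $Cr\tau^2$.
\item Given $k$ and $l'$, we have $|\xi|^2=r^2-|l'|^2+O(r\tau)$. On each sphere, $\xi$ lies in a band of width $C\tau/r$. So the admissible $\xi$ have measure at most $C\tau^2$.
\end{itemize}
It follows that
\[
I_1\le C\frac{\tau^5M^2}{r^4}=CM^{\frac1{20}-\frac12}r^{7/2},\qquad I_2+I_3\le C\frac{\tau^3M}r=CM^{\frac3{100}-\frac12}r^{7/2}.
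\]
Since $r\le3M^{1/8}$, both are at most $CM^{-1/80}$. This proves the claim.
\end{proof}

\subsection{Propagation from shell to shell}\label{ss:prop}

Fix a large integer $N_0=N_0(\nu)$. Given $y_0\in\R^3$, let $\Omega(n)$ be the ball about $y_0$ of radius $nM^{N_0}$, and let $\|\cdot\|_{[n]}$ be the norm of $L^2(\Omega(n))$. Call $y_0$ \emph{good} if both of the following hold:
\begin{enumerate}
\item[(G1)] $\|T[V]h\|_2\ge c_2\|\phi_*(\Df)h\|_2-\frac12c_2\|h\|_2$ for all $h\in L^2(\Omega(M^2))$;
\item[(G2)] $\sum_m\|E_m\|_{[M^2]}^2\le1$.
\end{enumerate}
Put $G_j=\phi_j(\Df)G$. The next lemma is deterministic.

\begin{lemma}\label{lem:prop}
If $M$ is large, $y_0$ is good and $K_{j+2}\le K$, then $|G_j|\le e^{-\sqrt M}$ on $\Omega(1)$.
\end{lemma}

\begin{proof}
We first record two local estimates. Let $a$ have size $\mathfrak a\le e^M$, let $|h|,|v|\le e^M$, and let $n\le M^2$. Split the integral defining $\Bl[a]$ at $|u|=M^{N_0}$. If $N_0$ is large, Minkowski's inequality gives
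\begin{equation}\label{eq:loc}
\|\Bl[a](h,v)\|_{[n]}\le\mathfrak aM^C\|h\|_{[n+1]}\sup_{\Omega(n+1)}|v|+e^{-M}.
\end{equation}
Let $\psi$ take values in $[0,1]$, equal $1$ on $\Omega(n)$, vanish outside $\Omega(n+1)$, and have Lipschitz constant $M^{-N_0}$. The same splitting gives
\begin{equation}\label{eq:comm}
\|\Bl[a](\psi h,v)-\psi\Bl[a](h,v)\|_2\le\mathfrak aM^{C-N_0}\|h\|_{[n+2]}\|v\|_\infty+e^{-M}.
\end{equation}
Both estimates also hold for linear multipliers. The exponent $C$ does not depend on $N_0$. Exponents that do will be written $C'$.

Put $n_j=M^2-10Mj$. For $j\ge2$ with $K_j\le K$ we show that
\begin{equation}\label{eq:ind}
|G_{j-3}|\le e^{-\sqrt M}\text{ on }\Omega(n_j)\quad\Longrightarrow\quad|G_{j-2}|\le e^{-\sqrt M}\text{ on }\Omega(n_{j+1}).
\end{equation}
This proves the lemma. Indeed $G_{-1}=0$, because $\hat G$ vanishes for $|k|\le B$. Also $j\le40M^{1/4}$, so $n_{j+1}\ge1$.

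Let $H=\omega(\Df)G_j$. Then $\phi_*(\Df)H=H$, and $|H|\le e^M$ by Lemma~\ref{lem:size}(d). The spectrum of $H$ lies in $|k|\le K_{j+1}$. By \eqref{eq:gap}, only frequencies $|l|\le K_{j+1}-1/(10K)=K_{j-3}$ of $G$ enter $\Bl[d_m](H,G)$. Since $U=2V-G$, we obtain the exact identity
\[
2\Bl[d_m](H,V)=E_m-\Bl[(1-\phi_j)b_m](G,U)-\Bl[(1-\kappa_m)\phi_*b_m/\omega](H,U)+\Bl[d_m](H,G_{j-3}).
\]

Let $n+2\le n_j$. Bound the four terms by (G2), Lemma~\ref{lem:size}(c), Lemma~\ref{lem:size}(b) and the hypothesis of \eqref{eq:ind}, in that order, using \eqref{eq:E} and \eqref{eq:loc}. This gives
\[
\|T[V]H\|_{[n+1]}\le M^{C'}\omega(K_j)+M^C\big(e^{-cM^{1/50}}+e^{-\sqrt M}\big)\|H\|_{[n+2]}.
\]
Now apply (G1) to $h=\psi H$. Commuting $\psi$ with $T[V]$ and $\phi_*(\Df)$ by \eqref{eq:comm}, we get
\[
\|H\|_{[n]}\le C\|T[V]H\|_{[n+1]}+M^{C-N_0}\|H\|_{[n+2]}+1 .
\]
If $N_0>C$, the last two bounds combine to
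\[
\|H\|_{[n]}\le M^{C'}\omega(K_j)+\tfrac12\|H\|_{[n+2]} .
\]

Iterate this $\lceil4M\rceil$ times, starting from $n=n_{j+1}+1$. Since $2^{-4M}\|H\|_{[M^2]}\le1$, we find $\|H\|_{[n_{j+1}+1]}\le M^{C'}\omega(K_j)$. Finally, $G_{j-2}=(\phi_*\phi_{j-2}/\omega)(\Df)H$. By Lemma~\ref{lem:size}(d) and Cauchy--Schwarz, on $\Omega(n_{j+1})$,
\[
|G_{j-2}|\le M^{C'}\frac{\omega(K_j)}{\omega(K_{j-1})}+e^{-M}\le M^{C'}e^{-M/(40K^3)}+e^{-M}.
\]
As $M/K^3=M^{5/8}$, this proves \eqref{eq:ind}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\sigma_0=e^{f_0}$ with $f_0=\chi Z$, and $\sigma=e^f$. Let $L=\log(1/\delta)$, and choose $\rho$ in Proposition~\ref{prop:id} to be a power of $2$.

\emph{Step 1: most points are good.} Let $\mathcal N_\rho$ be the set of $x\in D_1$ for which \eqref{eq:rip} fails on the ball about $\rho x$ of radius $M^{N_0+2}$. By Lemma~\ref{lem:random} and Fubini's theorem, $\E|\mathcal N_\rho|$ decays faster than any power of $M$. Along the powers of $2$, the values of $M$ form an arithmetic progression. Markov's inequality and Borel--Cantelli show that, almost surely, for every $N$ we have $|\mathcal N_\rho|\le M^{-N}$ for all large such $\rho$. Almost surely we also have $|Z(x)|+|\Delta Z(x)|\le C(1+|x|)$. Fix a realization with these properties. They do not involve $\sigma$.

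We have
\[
(V-V^\circ)(\rho x)=\rho^sQ_\rho\Big(\tfrac14|\nabla f_0|^2-\tfrac12\Delta\big((1-\chi)Z\big)\Big)(x).
\]
On a fixed neighborhood of $\overline{D_1}$ this is $O(\rho^{s-t-1})=O(\rho^{-3/4})$. Everywhere it is $O(\rho^s(1+|x|))$. By the kernel decay in Lemma~\ref{lem:size}(a), the norm of $T[V-V^\circ]$ on $L^2(\Omega(M^2))$ tends to $0$, uniformly for $y_0\in\rho D_1$. Thus (G1) holds at $y_0=\rho x$ for all $x\in D_1\setminus\mathcal N_\rho$ once $\rho$ is large.

By \eqref{eq:E} and Fubini's theorem, the set of $x$ for which (G2) fails at $\rho x$ has measure at most $M^{C'}e^{-3M}$. So $\rho x$ is good for all $x\in D_1$ outside a set of measure $2M^{-N}$. The threshold for $\rho$ is uniform in $\sigma\in\Sigma_R$.

\emph{Step 2: the high-frequency part of the error.} Put $g_1=2\Delta^{-1}Q_{B\rho}p$, so that $g_1(x)=2\rho^{-\nu}(\Delta^{-1}G)(\rho x)$. Let $j$ be the largest index with $K_{j+2}\le K$, and split $G=G_j+(G-G_j)$.

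The second part has spectrum in $|k|\ge K/2$. By \eqref{eq:q}, it contributes at most $C(K\rho)^{-\nu}$ to $\|g_1\|_2$. By Lemmas~\ref{lem:size}(a) and~\ref{lem:prop}, $|\Delta^{-1}G_j|$ is at most $M^C$ everywhere and at most $M^Ce^{-\sqrt M}$ at good points. Taking $N$ large in Step 1 gives
\begin{equation}\label{eq:g1}
\|g_1\|_{L^2(D_1)}\le C(K\rho)^{-\nu}.
\end{equation}

\emph{Step 3: return to the conductivity.} The function $g=f_0-f$ solves $\mathcal Lg=2p$, where
\[
\mathcal L=\Delta+\tfrac12\nabla(f_0+f)\cdot\nabla=a^{-1}\nabla\cdot a\nabla,\qquad a=\sqrt{\sigma_0\sigma}.
\]
For $v\in H^2$ supported in a fixed compact set, $\|v\|_2\le C\|\mathcal Lv\|_{H^{-2}}$. To see this, solve $\nabla\cdot(a\nabla u)=v$ on a larger ball with zero boundary values. Then $\|u\|_{H^2}\le C\|v\|_2$ and $\|v\|_2^2=\int au\,\mathcal Lv$.

Take $\psi_0\in C_c^\infty$ equal to $1$ near $\overline D$. Then $\mathcal L(g-\psi_0g_1)$ equals $2\psi_0P_{B\rho}p$ plus a first-order operator, with coefficients bounded in $C^2$, applied to $g_1$. By Proposition~\ref{prop:id} and \eqref{eq:q},
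\[
\|g-\psi_0g_1\|_2\le C\big(\|P_{B\rho}p\|_2+\|g_1\|_{H^{-1}}\big)\le C\rho^{-\nu-1}.
\]
Together with \eqref{eq:g1}, this gives $\|\sigma-\sigma_0\|_{L^2(D_1)}\le C(K\rho)^{-\nu}$. Since $K\rho\asymp L(\log L)^{1/8}$, the theorem follows. \qed

\section{Bayesian Inversion in EIT}\label{sec:bayes}

\subsection{Posterior contraction and confidence regions}

We consider three procedures in the model \eqref{eq:obs}. The first is the exact posterior $\Pi(\cdot\mid Y)$.

The second is the two-stage method of \cite{AAG}, with exact moments and no truncation. Let $\bar\Lambda$ be the mean of $\tL_\sigma$ under $\Pi$, and let $(\lambda_j,\Psi_j)$ be the eigenpairs of its covariance with $\lambda_j>0$. The Gaussian prior with these moments has as its posterior the law of $X=\bar\Lambda+\sum_jX_j\Psi_j$, with independent coefficients
\[
X_j\mid Y\sim N\Big(\frac{\lambda_j}{\lambda_j+\varepsilon^2}\langle Y-\bar\Lambda,\Psi_j\rangle_\Hb,\ \frac{\lambda_j\varepsilon^2}{\lambda_j+\varepsilon^2}\Big).
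\]
Let $\mathcal R(X)$ be a Borel choice of a minimizer of $\|\tL_\sigma-X\|_\Hb$ over the compact set $\Sigma_R$. We write $\Pi^{\rm push}(\cdot\mid Y)$ for the law of $\mathcal R(X)$ given $Y$.

The third is the confidence region
\[
\mathcal C_\varepsilon=\{\sigma\in\Sigma_R:\|\tL_\sigma-\pi_JY\|_\Hb\le\varepsilon^{1/3}\},\qquad J=\lceil\varepsilon^{-1/2}\rceil .
\]

\begin{theorem}[Contraction beyond the minimax rate]\label{thm:bayes}
For every $R$ there is $C$ such that the following hold as $\varepsilon\to0$.
\begin{enumerate}
\item[(i)] \textbf{Uniform coverage and small diameter:} $\inf_{\sigma\in\Sigma_R}P_\sigma(\sigma\in\mathcal C_\varepsilon)\to1$. For $\Pi$-almost every $\sigma_0\in\Sigma_R$,
\[
P_{\sigma_0}\big(\operatorname{diam}_{L^2(D_1)}\mathcal C_\varepsilon\le C\md(\varepsilon)\big)\to1 .
\]
\item[(ii)] \textbf{Pushforward posterior:} For $\Pi$-almost every $\sigma_0\in\Sigma_R$,
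\[
\E_{\sigma_0}\Pi^{\rm push}\big(\|\sigma-\sigma_0\|_{L^2(D_1)}>C\md(\varepsilon)\mid Y\big)\to0 .
\]
\item[(iii)] \textbf{Exact posterior:} For every $N_\varepsilon\to\infty$,
\[
\int\E_{\sigma_0}\Pi\big(\|\sigma-\sigma_0\|_{L^2(D_1)}>N_\varepsilon\md(\varepsilon)\mid Y\big)\,d\Pi(\sigma_0)\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $\md(C\varepsilon^{1/6})\asymp\md(\varepsilon)$. By Theorem~\ref{thm:main} and \eqref{eq:norms}, for almost every $\sigma_0\in\Sigma_R$ and all small $\varepsilon$,
\begin{equation}\label{eq:transfer}
\sigma\in\Sigma_R,\quad\|\tL_\sigma-\tL_{\sigma_0}\|_\Hb\le2\varepsilon^{1/3}\quad\Longrightarrow\quad\|\sigma-\sigma_0\|_{L^2(D_1)}\le C\md(\varepsilon).
\end{equation}

(i) By \eqref{eq:rank}, $\E_\sigma\|\pi_JY-\tL_\sigma\|_\Hb^2\le\varepsilon^2J^2+CJ^{-2}\le C\varepsilon$ uniformly on $\Sigma_R$. Markov's inequality gives the coverage. When $\sigma_0\in\mathcal C_\varepsilon$, the implication \eqref{eq:transfer} applies to every element of $\mathcal C_\varepsilon$.

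(ii) By \eqref{eq:rank} and Fernique's theorem, $\sum_{j>J^2}\lambda_j\le C_NJ^{-2N}$ for all $J$ and $N$. Hence $\sum_j\lambda_j^{1/2}<\infty$. Almost surely $\tL_{\sigma_0}=\bar\Lambda+\sum_jx_j\Psi_j$, where $x_j^2$ has prior mean $\lambda_j$. Using $\varepsilon^2/(\lambda_j+\varepsilon^2)\le\varepsilon/(2\lambda_j^{1/2})$ in the bias and variance terms, we get
\[
\E_{\sigma_0}\|X-\tL_{\sigma_0}\|_\Hb^2\le\varepsilon\sum_j\big(\lambda_j^{-1/2}x_j^2+\lambda_j^{1/2}\big).
\]
The sum has finite prior mean, so it is finite for almost every $\sigma_0$. Thus $\|X-\tL_{\sigma_0}\|_\Hb\le\varepsilon^{1/3}$ with probability tending to $1$. On this event, minimality gives $\|\tL_{\mathcal R(X)}-\tL_{\sigma_0}\|_\Hb\le2\varepsilon^{1/3}$, and \eqref{eq:transfer} applies.

(iii) Draw $\sigma_0\sim\Pi$, then $Y\sim P_{\sigma_0}$, then $\sigma\sim\Pi(\cdot\mid Y)$. The pairs $(\sigma,Y)$ and $(\sigma_0,Y)$ have the same law. By (i), both $\sigma$ and $\sigma_0$ lie in $\mathcal C_\varepsilon$ with probability at least $2\Pi(\Sigma_R)-1-o(1)$. By \eqref{eq:transfer} and dominated convergence, the upper limit in (iii) is at most $2(1-\Pi(\Sigma_R))$. Now let $R\to\infty$.
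\end{proof}

\subsection{Comparison with the worst case and with linearization}

The next proposition shows that both the typicality of $\sigma_0$ and the nonlinearity are needed. Its arguments are known ones. Part (i) uses Mandache's angular oscillations \cite{Ma}, in the real form that also appears in \cite{Ph}. Part (ii) uses the Taylor approximation behind the singular value bound of \cite{SJ}.

Let $\mathcal J$ be the derivative of $f\mapsto\tL_{e^f}$ at $f=0$. It is given by $\langle(\mathcal Jf)a,b\rangle=\int f\,\nabla u_a\cdot\nabla u_b$, where $u_a$ is the harmonic extension of $a$.

\begin{proposition}\label{prop:lower}
Let $R>0$ and $L=\log(1/\varepsilon)$. There is $c>0$ such that the following hold for small $\varepsilon$.
\begin{enumerate}
\item[(i)] Every estimator $\hat\sigma(Y)$ satisfies $\sup_{\sigma\in\Sigma_R}P_\sigma\big(\|\hat\sigma-\sigma\|_{L^2(D_1)}\ge cL^{-\nu}\big)\ge1/3$.
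\item[(ii)] In the model $Y=\mathcal Jf+\varepsilon W$ with prior $f=\chi Z$, every $L^2(D_1)$-ball of radius $cL^{-\nu}$ has posterior mass at most $2^{-L^3}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a small ball $\mathbb B\Subset D_1$.

(i) Let $\varphi$ be the azimuth about an axis through its center. Let $\psi\ne0$ be smooth, axisymmetric, and supported in the concentric ball of half the radius, away from the axis. Put $\sigma_\pm=\exp(\pm c'n^{-\nu}\psi\cos n\varphi)$. For small $c'$ these lie in $\Sigma_R$, and their $L^2(D_1)$ distance is at least $cn^{-\nu}$.

Let $X$ be the difference of their DtN operators on $\mathbb B$. Conjugation by the rotation through $\pi/n$ changes its sign. So a matrix entry of $X$ between spherical harmonics vanishes unless their azimuthal orders differ by at least $n$. In that case one of the two degrees is at least $n/2$. By the energy estimate, the entry between degrees $j$ and $j'$ is at most $C(2/3)^{j+j'}$. Hence $\|X\|_*\le Ce^{-cn}$.

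Alessandrini's identity transfers this bound from $\mathbb B$ to $D$. By \eqref{eq:norms}, taking $n$ to be a large multiple of $L$ gives $\|\tL_{\sigma_+}-\tL_{\sigma_-}\|_\Hb\le\varepsilon^2$. The total variation distance between $P_{\sigma_+}$ and $P_{\sigma_-}$ then tends to $0$, which proves (i).

(ii) The kernel of $\mathcal J$ is a real-analytic $\Hb$-valued function on $D$. If $\mathbb B$ is small enough, Taylor's formula gives $\|\mathcal Jh\|_\Hb\le Ce^{-n}\|h\|_2$ for every $h\in L^2(\mathbb B)$ orthogonal to the polynomials of degree at most $n$. Take $n=\lceil L\rceil$.

Place $2(n+1)^3$ disjoint translates of a smooth bump of width $\asymp1/n$ in $\mathbb B$. Their span contains an $n^3$-dimensional space of such functions $h$. On it, $\|h\|_{H^{\nu+3/2}}\le Cn^{\nu+3/2}\|h\|_2$. Choose a basis $(h_i)$ of this space that is orthonormal in the Cameron--Martin space $H^{\nu+3/2}$ of $Z$. Then $f=\sum g_ih_i+f'$, where $g$ is a standard normal vector independent of $f'$.

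Given $Y$ and $f'$, the vector $g$ is Gaussian with precision matrix $I+\varepsilon^{-2}(\langle\mathcal Jh_i,\mathcal Jh_j\rangle_\Hb)\le CI$. Its density is therefore at most $C^{n^3}$. Confining $f$ to an $L^2(D_1)$-ball of radius $cL^{-\nu}$ confines $g$ to a Euclidean ball of radius $Ccn^{3/2}$. That ball has volume at most $(C'c)^{n^3}$. Choose $c$ small and integrate over $f'$.
\end{proof}

\section{Conclusion}\label{sec:concl}

At almost every Mat\'ern conductivity in three dimensions, the noisy DtN operator determines structure that is finer than the scale $1/\log(1/\varepsilon)$ by an unbounded factor. The exact posterior uses this information. The Gaussian first stage of the two-stage method preserves it, and a second stage that fits the full nonlinear data recovers it. Linearization at the constant conductivity loses it.

The results are asymptotic, and the gain is only a power of $\log\log(1/\varepsilon)$. We make no claim about its size at practical noise levels, or about the cost of computing the constrained least squares map. We have not shown that the exponent $1/8$ is optimal, and the exact almost sure rate remains open. Priors with $\nu\le7/2$ are not covered. Neither is the planar problem, where the circle of solutions behind Proposition~\ref{prop:id} shrinks to two points.

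\end{document}
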